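\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ep}{\varepsilon}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{\bf On the Price of Early Stopping in Estimation of a Finite Population Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much confidence must be given up to stop early when the proportion $p$ of a population of size $N$ is estimated from at most $n$ draws. The baseline is the exact minimax error probability $\delta_n$ for $n$ draws. First, for intervals of fixed width $2\ep$, we show that a scheme with error probability $\delta_n$ must take more than $(1-4\ep)n-4$ draws on every population, provided that $\delta_n<\frac12$ and $N-n\ge2\lceil2\ep N\rceil$. Second, we let $\ep\to0$ with $\ep N\to\infty$ and $\delta_n\to\delta\in(0,1)$. For a class of error criteria that includes the absolute and the mixed ones, saving a fixed fraction of the draws at $p\in(0,1)$ raises the error probability by at least $\exp(-(A(p)+o(1))/\ep)$, where $A$ is an explicit integral. Finally, we show that this exponent is exact. In the same limit, one two-stage scheme with excess error below $e^{-c/\ep}$ comes down to about the classical sample size for known $p$ wherever $A(p)$ exceeds $c$ by a fixed amount.
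\end{abstract}

\section{Stopping within the Best Fixed Sample Size}

A population has $N$ units, of which $M$ are marked. The proportion $p=M/N$ lies in $\Theta=\{0,\frac1N,\dots,1\}$. Units are drawn at random without replacement, and $K_j$ counts the marked units in the first $j$ draws. A \emph{scheme} consists of a stopping time $\bn$ and an estimate $\tp$, both possibly randomized. It succeeds if
\begin{equation}\label{crit}
|\tp-p|<\ep\,a(p).
\end{equation}
Here $\ep\in(0,1)$, and $a:[0,1]\to(0,1]$ is a fixed function with $|a(p)-a(q)|\le|p-q|$. We assume throughout that
\[
V(p)=\frac{p(1-p)}{a(p)^2}
\]
has a unique maximizer $p_0$.

Two of the three problems in Chen \cite{Chen} have this form. The choice $a\equiv1$ gives confidence intervals of fixed width $2\ep$, for which Chen proposes a multistage scheme. The choice $a(p)=\max\{p,p_0\}$, with $\ep=\ep_r$ and $p_0=\ep_a/\ep_r\le\frac12$, gives the mixed criterion with absolute margin $\ep_a$ and relative margin $\ep_r$, for which Chen derives a sufficient fixed sample size.

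The \emph{error} of a scheme is its largest failure probability over $\Theta$. Let $\delta_n$ be the least error among schemes with $\bn\le n$, and put $n^*(\delta)=\min\{n:\delta_n\le\delta\}$. A fixed-size method can be improved as far as $n^*(\delta)$ and no further. A multistage method aims at a different improvement, namely stopping sooner when $p$ is far from $p_0$. It is natural to ask for both.

\medskip
\emph{Can a scheme that takes at most $n$ draws and has the optimal error $\delta_n$ stop substantially earlier on some populations?}
\medskip

For fixed-width intervals it cannot, even if no unit is marked.

\begin{theorem}\label{T1}
Let $a\equiv1$, $\delta_n<\frac12$ and $N-n\ge2\lceil2\ep N\rceil$. Every scheme with $\bn\le n$ and error $\delta_n$ satisfies
\[
\bn>(1-4\ep)n-4
\]
with probability one, for every $p\in\Theta$.
\end{theorem}

Appendix A contains the proof. The least fixed sample size for the estimator $K_n/n$ is computed in \cite{ChenExact}. Optimal monotone fixed-width intervals are produced by the Push algorithm of Lorden and Asparouhov \cite{Asp}, which Bartroff and Chakraborty \cite{BC} extend to finite populations. We use their recursion in Lemma \ref{push}, together with the monotonicity argument of Karlin and Rubin \cite{KR}. Lower bounds based on parameter values with disjoint acceptance intervals appear in \cite{MH}, and least favourable priors for fixed-width estimation of a bounded normal mean are studied in \cite{ZM}.

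\section{A Lower Bound on the Price of Early Stopping}

We now allow the error to exceed $\delta_n$, and return to a general function $a$.

\medskip
\emph{By how much must the error exceed $\delta_n$ before a fixed fraction of the $n$ draws can be saved at a given proportion?}
\medskip

We consider any sequence of triples $(\ep,N,n)$ such that
\begin{equation}\label{regime}
\ep\to0,\qquad \ep N\to\infty,\qquad \delta_n\to\delta\in(0,1).
\end{equation}
The sampling fraction $n/N$ may tend to $0$, to $1$, or to anything in between. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and define $z$ by $2\Phi(-z)=\delta$. For $0<p<1$, put
\[
x(p)=z\sqrt{V(p_0)/V(p)},
\]
and let $b(p)$ be the unique solution $b\ge0$ of
\begin{equation}\label{defb}
\Phi\big(b-x(p)\big)+\Phi\big(-b-x(p)\big)=\delta .
\end{equation}
The left side is even in $b$ and strictly increasing in $|b|$. Hence $b(\cdot)$ is continuous and vanishes only at $p_0$. Define
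\begin{equation}\label{defA}
A(p)=\left|\int_{p_0}^{p}\frac{x(q)\,b(q)}{a(q)}\,dq\right| .
\end{equation}
Since $b\ge x-z$, we have $A(0)=A(1)=\infty$.

\begin{theorem}\label{T2}
Assume \eqref{regime}. Let $p\in\Theta$ tend to $q\in(0,1)$, and fix $c>A(q)$. Every sequence of schemes with $\bn\le n$ and error at most $\delta_n+e^{-c/\ep}$ satisfies $\E_p\bn/n\to1$.
\end{theorem}

This is proved in Appendix B. The excess error here is far smaller than the remainder in a normal approximation to $\delta_n$, so the proof works with exactly optimal rules. It shows that a least favourable prior gives mass $e^{-(A(p)+o(1))/\ep}$ to its support points near $p$.

Earlier lower bounds address other questions. Asparouhov \cite{Asp} bounds an average of the expected sample size in Bernoulli trials. Shekhar and Ramdas \cite{SR} bound the width of intervals based on a sample of fixed size drawn without replacement. For hypothesis tests, stochastic curtailment \cite{LSH} gives an upper bound on the error added by early stopping, and Koning and van Meer \cite{KM} show that anytime validity costs no power at the final sample size. We know of no earlier lower bound on the coverage that must be lost by stopping before the exactly optimal sample size.

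\section{Two-stage Schemes that Attain the Bound}

If $V(p)$ were known, the normal approximation with the finite population correction \cite{Cochran} would prescribe the sample size
\[
\nu(p)=\left(\frac{\ep^2}{z^2V(p)}+\frac1N\right)^{-1},\qquad \nu(0)=\nu(1)=0 .
\]
Under \eqref{regime} we have $n/\nu(p_0)\to1$ and $\ep n\to\infty$ (Lemma \ref{scale}). The next theorem reaches $\nu(p)$ just beyond the range in which Theorem \ref{T2} forbids any saving.

\begin{theorem}\label{T3}
Assume \eqref{regime}, and fix $c>0$ and $\gamma>0$. There is a constant $C$ such that, from some point of the sequence on, a nonrandomized two-stage scheme has $\bn\le n$, has error less than $\delta_n+e^{-c/\ep}$, and satisfies
\begin{equation}\label{size}
\E_p\bn\le(1+\gamma)\,\nu(p)+C/\ep
\end{equation}
simultaneously for all $p\in\Theta$ with $A(p)\ge c+\gamma$.
\end{theorem}

Together, Theorems \ref{T2} and \ref{T3} determine the price of early stopping.

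\begin{corollary}\label{C1}
Assume \eqref{regime}. Let $p\in\Theta$ tend to $q\in(0,1)$, and fix $\tau$ with $\limsup\nu(p)/n<\tau<1$. Let $\delta_n+\eta$ be the least error among schemes with $\bn\le n$ and $\E_p\bn\le\tau n$. Then
\[
\boxed{\ \eta=\exp\left(-\frac{A(q)+o(1)}{\ep}\right)\ }
\]
\end{corollary}

Such a $\tau$ exists whenever $q\ne p_0$ and $\liminf\ep^2N>0$. The exponent depends neither on $\tau$ nor on the sampling fraction. On this scale, a small saving costs as much as a saving almost down to $\nu(p)$. For $a\equiv1$ and $\delta=0.05$, numerical integration gives $A(0.3)\approx0.09$ and $A(0.1)\approx0.55$.

Because the price is so small, the rounding in the definition of $n^*(\delta)$ nearly always pays it.

\begin{corollary}\label{C2}
Let $\ep=1/i$ and $N=N_i$, where $N_i/i\to\infty$. For Lebesgue-almost every $\delta\in(0,1)$ and every $\gamma>0$, there is a constant $C$ with the following property. For all large $i$, a nonrandomized two-stage scheme has error less than $\delta$, has $\bn\le n^*(\delta)$, and satisfies \eqref{size} for every $p\in\Theta$.
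\end{corollary}

These three results are proved in Appendix C. No scheme with error at most $\delta$, including the multistage scheme of \cite{Chen} under any valid tuning, can have a last stage smaller than $n^*(\delta)$.

Choosing the sample size from a pilot sample is Stein's idea \cite{Stein}. Sequential intervals with guaranteed coverage are given in \cite{Asp,CC,Frey} for Bernoulli trials and in \cite{Chen,WR} for finite populations, and optimal stopping under a prior is treated in \cite{YMM}. The new step here is Lemma \ref{splice}, which joins an exactly minimax estimator to the sample proportion at the least possible exponential cost.

We use $\nu(p)$ as a benchmark and do not claim that it is the least expected sample size at each $p$. Purely relative error, for which \cite{Chen} uses inverse sampling, has $a(0)=0$ and is not covered.

\appendix

\section{Proof of Theorem \ref{T1}}

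We take $n<N$. Until Lemma \ref{positive} the function $a$ is general. Put
\[
\ell_p=p-\ep a(p),\qquad r_p=p+\ep a(p),\qquad I_p=(\ell_p,r_p].
\]
Both endpoints increase with $p$. We count $\tp\in I_p$ as success. This gives the same problem as \eqref{crit}, since there are finitely many endpoints and an estimate equal to one of them can be moved slightly to the left. Only the position of $\tp$ among the endpoints matters, so the decision problem is finite and $\delta_n$ is attained.

We imagine that all $n$ draws are made even when the scheme stops sooner. Given $K_n=k$, all arrangements of the marks are equally likely, so the conditional law of $\tp$ does not depend on $p$. Write $f_p(k)=\P_p\{K_n=k\}$.

\begin{lemma}\label{facts}
There is an absolute constant $C$ such that every hypergeometric variable $S$, with mean $\mu$ and standard deviation $s$, has the following properties.
\begin{enumerate}
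\item[(i)] $\P\{S\le\lceil\mu\rceil\}\ge\frac12$.
\item[(ii)] If $s>0$, then for all real $t$ and all integers $k$,
\[
\Big|\P\{S\le t\}-\Phi\Big(\frac{t-\mu}s\Big)\Big|\le\frac Cs,\qquad
\Big|s\,\P\{S=k\}-\varphi\Big(\frac{k-\mu}s\Big)\Big|\le\frac Cs .
\]
\item[(iii)] If $t,\xi>0$ and $s\le t/\xi$, then $\P\{|S-\mu|\ge t\}\le2\Phi(-\xi)+Ct^{-2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $S$ is distributed as a sum of independent Bernoulli variables \cite{VM}. For such sums, (i) is due to Jogdeo and Samuels \cite{JS}, and (ii) consists of the Berry--Esseen theorem and the local limit theorem; see \cite{Pitman}. For (iii), use (ii) if $s\ge t^{2/3}$ and Chebyshev's inequality otherwise.
\end{proof}

\begin{lemma}\label{mlr}
If $p=M/N<p'=M'/N$ and $k'<k$, then
\[
f_{p'}(k)f_p(k')\ge\Big(1+\frac{M'-M}{N-n}\Big)^{k-k'}f_{p'}(k')f_p(k).
\]
\end{lemma}

\begin{proof}
If the right side is positive, both laws give positive mass to every count from $k'$ to $k$. From $j$ to $j+1$ in this range, the ratio $f_{p'}/f_p$ is multiplied by
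\[
\frac{M'-j}{M-j}\cdot\frac{N-M-n+j+1}{N-M'-n+j+1}.
\]
The second factor is at least one, and $0<M-j\le N-n$.
\end{proof}

Let $Y=K_n+U$, where $U$ is independent and uniform on $(-\frac12,\frac12)$. Let $F_p$ be its continuous distribution function. A \emph{threshold rule} is a nondecreasing function $y:\mathbb R\to[-\infty,\infty]$. Its estimate is the least endpoint $\theta\in\{\ell_p,r_p:p\in\Theta\}$ with $Y\le y(\theta)$, or a point beyond all endpoints if there is none. It succeeds at $p$ exactly when $y(\ell_p)<Y\le y(r_p)$, so its failure probability is
\[
e_y(p)=F_p(y(\ell_p))+1-F_p(y(r_p)).
\]

\begin{lemma}\label{push}
Some threshold rule has error $\delta_n$. Moreover, there is a prior $\pi$ with Bayes error $\delta_n$ whose support points $p_1<\dots<p_J$ have disjoint intervals $I_{p_j}$.
\end{lemma}

\begin{proof}
Fix $\alpha\in[0,1)$. Going through $\Theta$ in increasing order, let $c_p$ be the least solution of
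\[
F_p(c_p)=F_p(y(\ell_p))+1-\alpha,\qquad\text{where } y(\theta)=\max\{c_q:r_q\le\theta\},
\]
and $\max\emptyset=-\infty$. If the recursion can be completed, $y$ is a threshold rule with error at most $\alpha$.

Otherwise it halts at a point $p$ with $F_p(y(\ell_p))>\alpha$. Tracing the maxima backwards gives points $q_1<\dots<q_L=p$ with disjoint intervals, such that $y(\ell_{q_1})=-\infty$ and $y(\ell_{q_{j+1}})=c_{q_j}$. Suppose that some scheme with $\bn\le n$ fails with probability at most $\alpha$ at each of these points, and put $E_j=\{\tp\le r_{q_j}\}$. Then
\begin{equation}\label{np}
\P_{q_j}(E_j)\ge F_{q_j}(c_{q_j})
\end{equation}
holds for $j=1$. Assume it for some $j<L$. Let $k$ be the count with $c_{q_j}\in(k-\frac12,k+\frac12]$. Minimality of $c_{q_j}$ gives $f_{q_j}(k)>0$. Put $\lambda=f_{q_{j+1}}(k)/f_{q_j}(k)$. By Lemma \ref{mlr}, $f_{q_{j+1}}-\lambda f_{q_j}$ is nonpositive up to $k$ and nonnegative from $k$ on. Therefore
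\[
\P_{q_{j+1}}(E_j)-F_{q_{j+1}}(c_{q_j})\ge\lambda\big[\P_{q_j}(E_j)-F_{q_j}(c_{q_j})\big]\ge0 .
\]
Success at $q_{j+1}$ is disjoint from $E_j$ and contained in $E_{j+1}$. If $j+1<L$, this proves \eqref{np} for $j+1$. If $j+1=L$, it shows that the failure probability at $q_L$ exceeds $\alpha$, a contradiction.

Thus the recursion can be completed for $\alpha=\delta_n$. For each $\alpha<\delta_n$ it halts, and yields a set of points with disjoint intervals on which the minimax error exceeds $\alpha$. There are finitely many such sets, so one of them has minimax error $\delta_n$. (If $\delta_n=0$, take a single point.) The minimax theorem on this set supplies $\pi$.
\end{proof}

Fix this prior, with masses $\pi_j>0$, and define
\[
Q(k)=\max_j\pi_jf_{p_j}(k),\qquad Q(k,\theta)=\sum_j\pi_jf_{p_j}(k)\mathbf 1\{\theta\in I_{p_j}\}.
\]
Since the intervals are disjoint, $Q(k,\theta)\le Q(k)$ and $\sum_kQ(k)=1-\delta_n$. Every scheme with $\bn\le n$ and error at most $\delta_n+\eta$ therefore satisfies
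\begin{equation}\label{regret}
\sum_{k=0}^n\E\big[Q(k)-Q(k,\tp)\mid K_n=k\big]\le\eta .
\end{equation}
Call $j$ \emph{best at $k$} if $\pi_jf_{p_j}(k)=Q(k)>0$. The case $\eta=0$ of \eqref{regret} gives the following property.

\begin{quote}
(B) If a scheme with $\bn\le n$ has error $\delta_n$ and $Q(k)>0$, then, given $K_n=k$, almost surely $\tp\in I_{p_j}$ for some $j$ that is best at $k$.
\end{quote}

For the rest of this appendix we assume the hypotheses of Theorem \ref{T1} and index populations by $M$. Put $W=\lceil2\ep N\rceil$, $m=N-n\ge2W$ and $M_j=Np_j$. The intervals $I_M$ and $I_{M'}$ are disjoint exactly when $|M-M'|\ge W$. Both $M=0$ and $M=W$ can produce $K_n=0$, so $\delta_n>0$.

\begin{lemma}\label{positive}
$Q(k)>0$ for all $k\in\{0,\dots,n\}$.
\end{lemma}

\begin{proof}
Suppose that $Q(k_0)=0$. Then no $M_j$ lies in $[k_0,k_0+m]$. Exchanging marked and unmarked units if necessary, we may assume that some $M_j$ is below $k_0$. Let $M_i$ be the largest of these, and put $M'=M_i+W$. Since $m\ge2W$, we have $M'\le N$, and $I_{M'}$ is disjoint from every $I_{M_j}$.

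Take a scheme with error $\delta_n$. Under $M'$, every possible count $k\le M_i$ is also possible under $M_i$. By (B), the scheme fails at $M'$ on all these counts. Hence
\[
g(M')\le\delta_n,\qquad\text{where } g(M)=\P_M\{M-K_n\ge W\}.
\]
Removing the mark from one randomly chosen marked unit shows that
\[
g(M)-g(M-1)=\frac WM\,\P_M\{M-K_n=W\}.
\]
This is nonnegative, and is positive when $0<g(M)<1$. As $0<\delta_n<1$, it follows that $g(M)<\delta_n$ for every $M<M'$.

Now take all $n$ draws, and change the estimate to $k/N+\ep$ on each count $k<k_0$. At support points below $k_0$, the failure probability becomes $g(M_j)<\delta_n$. The other support points never produce these counts. The Bayes error is thus less than $\delta_n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We first show that if $i$ is best at $k$, then
\begin{equation}\label{range}
\lfloor n(M_i-W)/N\rfloor\le k\le\lceil n(M_i+W)/N\rceil .
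\end{equation}
By symmetry it is enough to prove the upper bound, and we may assume that $M'=M_i+W\le N$. Under $M'$ the scheme succeeds with probability greater than $\frac12$. By Lemma \ref{facts}(i), there is a count $k'\le\lceil nM'/N\rceil$ at which $\tp\in I_{M'}$ with positive probability. Such an estimate lies to the right of $I_{M_i}$. By (B) and Lemma \ref{positive}, some $j>i$ is best at $k'$. Since $i$ is best at $k$,
\[
f_{p_j}(k')f_{p_i}(k)\ge f_{p_j}(k)f_{p_i}(k'),
\]
and the left side is positive. Lemma \ref{mlr} excludes $k'<k$, which proves \eqref{range}.

Suppose that the scheme can stop after a particular sequence of $t$ draws containing $k$ marks. This sequence can be completed to give $K_n=k$, and also to give $K_n=k+n-t$. The estimate does not depend on the completion. By (B), Lemma \ref{positive} and disjointness, one index is best at both counts. Then \eqref{range} gives
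\[
n-t<2Wn/N+2<4\ep n+4. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{T2}}

Put $\sigma^2=n(N-n)/(N-1)$ and $\omega(p)=\sqrt{p(1-p)}$, so that $K_n$ has standard deviation $\sigma\omega(p)$. The \emph{offset} of a threshold rule is
\[
v_y(\theta)=\frac{y(\theta)-n\theta}{\sigma\omega(\theta)},\qquad0<\theta<1 .
\]
Below, ``locally uniformly'' means uniformly on compact subsets of $(0,1)$. Inequalities are asserted from some point of the sequence on.

Suppose for the moment that
\begin{equation}\label{lam}
\ep\to0,\qquad\sigma\to\infty,\qquad\ep n/\sigma\to\lambda\in(0,\infty),
\end{equation}
and put $x_\lambda=\lambda/\sqrt V$. Lemma \ref{facts}(ii) gives
\begin{equation}\label{normal}
e_y(p)=\Phi\big(v_y(\ell_p)-x_\lambda(p)\big)+\Phi\big(-v_y(r_p)-x_\lambda(p)\big)+o(1),
\end{equation}
locally uniformly in $p$ and uniformly in $y$. For the \emph{plain rule} $y(\theta)=n\theta$, Lemma \ref{facts}(iii) with $t=\ep na(p)-\frac12$ gives
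\begin{equation}\label{plain}
e_y(p)\le2\Phi(-x_\lambda(p))+o(1)\qquad\text{uniformly on }\Theta .
\end{equation}

\begin{lemma}\label{trap}
Assume \eqref{lam}, and consider threshold rules $y$ with error at most $\alpha+o(1)$. Fix $q\in(0,1)$. Let $v^+$ and $v^-$ be the supremum and infimum of all subsequential limits of $v_y(\theta)$, over all sequences $\theta\to q$. Then
\[
\Phi\big(v^\pm-x_\lambda(q)\big)+\Phi\big(-v^\pm-x_\lambda(q)\big)\le\alpha .
\]
In particular, $2\Phi(-x_\lambda(q))\le\alpha$.
\end{lemma}

\begin{proof}
Let $\theta\to q$ and $v_y(\theta)\to v\in[-\infty,\infty]$ along a subsequence. Choose $p\in\Theta$ with $\theta\le\ell_p\le\theta+2/N$. Then
\[
e_y(p)\ge F_p(y(\theta))+1-F_p(y(r_p)),\qquad n\theta=np-\ep na(p)+O(1).
\]
Since $\limsup v_y(r_p)\le v^+$, Lemma \ref{facts}(ii) yields
\[
\Phi(v-x_\lambda(q))+\Phi(-v^+-x_\lambda(q))\le\alpha .
\]
Taking the supremum over $v$ proves the claim for $v^+$. For $v^-$, choose $p$ with $\theta-2/N\le r_p\le\theta$ and argue in the same way.
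\end{proof}

Let $\psi(t)=(\ep^2/t+1/N)^{-1}$, with $\psi(0)=0$. This function is increasing and concave, and $\nu=\psi(z^2V)$.

\begin{lemma}\label{scale}
Let $\ep\to0$ and $\ep N\to\infty$. For fixed $\lambda>0$ and $n_\lambda=\lceil\psi(\lambda^2)\rceil$, we have $\delta_{n_\lambda}\to2\Phi(-x_\lambda(p_0))$. Consequently, \eqref{regime} implies \eqref{lam} with $\lambda=z\sqrt{V(p_0)}$, so that $x_\lambda=x$. It also implies
\[
n/\nu(p_0)\to1,\qquad n=O(\ep^{-2}),\qquad \ep N/(N-n)\asymp1/\sigma .
\]
\end{lemma}

\begin{proof}
Both $\ep n_\lambda$ and $N-n_\lambda$ tend to infinity. Since
\[
(\ep n/\sigma)^2=\frac{\ep^2(1-1/N)}{1/n-1/N},
\]
the sizes $n_\lambda$ satisfy \eqref{lam}. The upper bound on $\delta_{n_\lambda}$ follows from \eqref{plain}. The lower bound follows from Lemmas \ref{push} and \ref{trap}, applied along subsequences.

Now assume \eqref{regime}. As $\delta_n$ is nonincreasing in $n$, we have $n_{\lambda'}<n<n_{\lambda''}$ whenever $\lambda'<z\sqrt{V(p_0)}<\lambda''$. The remaining claims follow, because $\ep n/\sigma$ increases with $n$ and $\ep N/(N-n)=\ep nN/(\sigma^2(N-1))$.
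\end{proof}

From now on we assume \eqref{regime}. Each construction to the right of $p_0$ has a mirror image to the left. It is obtained by replacing $p$, $a(\cdot)$ and $y(\cdot)$ with $1-p$, $a(1-\cdot)$ and $n-y(1-\cdot)$.

\begin{lemma}\label{outer}
Fix $p_0<q_1<q_2<1$. Let $u$ be a fixed smooth function on $[q_1,\infty)$ that vanishes on $[q_2,\infty)$ and satisfies $0\le u<b$ on $[q_1,q_2]$. Put
\[
w(\theta)=n\theta+\sigma\omega(\theta)u(\theta)\quad(q_1\le\theta\le q_2),\qquad w(\theta)=n\theta\quad(\theta>q_2),
\]
and $w(\theta)=-\infty$ for $\theta<q_1$. Then $w$ is a threshold rule, and $e_w(p)<\delta_n$ whenever $\ell_p\ge q_1$.
\end{lemma}

\begin{proof}
Monotonicity follows from $\sigma=o(n)$. The failure probabilities in question are at most a constant less than $\delta$. This follows from \eqref{defb} and \eqref{normal} when $\ell_p\le q_2$, and from \eqref{plain} when $\ell_p>q_2$.
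\end{proof}

Put $\beta(p)=\operatorname{sgn}(p-p_0)\,b(p)$.

\begin{lemma}\label{shape}
There are threshold rules $y^*$ with error exactly $\delta_n$ such that $v_{y^*}\to\beta$ locally uniformly.
\end{lemma}

\begin{proof}
Let $\overline y$ and $\underline y$ be the pointwise supremum and infimum of all threshold rules with error $\delta_n$. The inequalities
\[
F_p(y(r_p))\ge F_p(y(\ell_p))+1-\delta_n
\]
pass to suprema and infima, since $F_p$ is continuous and nondecreasing. So both rules have error $\delta_n$. Let $y^*$ equal $\underline y$ to the left of $p_0$ and $\overline y$ from $p_0$ on. As $\underline y\le\overline y$, this is again a threshold rule with error $\delta_n$.

Lemma \ref{trap} gives $|v_{y^*}|\le b+o(1)$ locally uniformly. For the reverse bound, take $w$ from Lemma \ref{outer}. The rule $\max\{\overline y,w\}$ fails at $p$ with probability at most $e_{\overline y}(p)$ if $w(\ell_p)\le\overline y(\ell_p)$. Otherwise $\ell_p\ge q_1$, and it fails with probability at most $e_w(p)$. Its error is therefore $\delta_n$, and so $\overline y\ge w$.

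On any compact subset of $(p_0,1)$ we may take $u$ arbitrarily close to $b$. Hence $v_{y^*}\to b$ uniformly there. The mirror argument applies on $(0,p_0)$. Near $p_0$ the upper bound suffices, because $b$ is continuous and $b(p_0)=0$.
\end{proof}

\begin{lemma}\label{prior}
Locally uniformly, every point of $(0,1)$ is within $O(\ep)$ of a support point of $\pi$, and
\[
\ep\ln\pi_j=-A(p_j)+o(1).
\]
\end{lemma}

\begin{proof}
The $\pi$-average failure probability of the plain rule is at least $\delta_n$. By \eqref{plain}, the mass of $\pi$ outside any neighbourhood of $p_0$ tends to zero. Disjointness allows only $O(1/\ep)$ support points. Hence there is a support point tending to $p_0$ whose mass is at least a constant times $\ep$.

Let $p_j$ be a support point in a fixed compact subset of $(0,1)$, and put $s=y^*(r_{p_j})=np_j+O(\sigma)$. By Lemma \ref{facts}(ii), $Q(k)>0$ when $|k-s|\le1$. By (B), for almost every value of $Y$ just above $s$, the rule $y^*$ succeeds at some support point. That point lies to the right of $p_j$. Thus $p_{j+1}$ exists, and monotonicity gives $y^*(\ell_{p_{j+1}})=s$.

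For each fixed $\iota>0$, Lemma \ref{shape} gives
\[
y^*(r_{p_j}+\iota\ep)-s=\iota\ep n+o(\sigma)>0 .
\]
Hence $\ell_{p_{j+1}}-r_{p_j}=o(\ep)$, that is,
\begin{equation}\label{gap}
p_{j+1}-p_j=(2a(p_j)+o(1))\,\ep .
\end{equation}
The rule $y^*$ succeeds at $p_j$ just below $s$, and at $p_{j+1}$ just above $s$. So each of $j$ and $j+1$ is best at a count within distance one of $s$. Evaluate $x$, $\beta$ and $\omega$ at $p_j$. Then
\[
s-np_j=\sigma\omega\,(\beta+x+o(1)),\qquad s-np_{j+1}=\sigma\omega\,(\beta-x+o(1)).
\]
The local limit theorem, applied at the two counts, gives
\begin{equation}\label{ratio}
\ln\frac{\pi_{j+1}}{\pi_j}=\ln\frac{\varphi(\beta+x)}{\varphi(\beta-x)}+o(1)=-2x\beta+o(1).
\end{equation}
The same argument at $y^*(\ell_{p_j})$ shows that $p_{j-1}$ exists and satisfies the corresponding relations.

Start at the support point found in the first paragraph and move in either direction. Relation \eqref{gap} proves the first claim. Since $A'=x\beta/a$, relations \eqref{gap} and \eqref{ratio} give
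\[
\ep\ln(\pi_{j+1}/\pi_j)=A(p_j)-A(p_{j+1})+o(\ep),
\]
locally uniformly. Summing $O(1/\ep)$ such terms proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We show that $n\tp$ must predict $K_n$ to within $O(\sigma)$, and that a scheme which stops early cannot do so.

Fix a compact neighbourhood of $q$ in $(0,1)$. We claim that there are constants $C_0,\kappa>0$ such that, for $k/n$ in this neighbourhood,
\begin{equation}\label{far}
|k-n\theta|>C_0\sigma\quad\Longrightarrow\quad Q(k,\theta)\le\frac{Q(k)}{1+\kappa}.
\end{equation}
We may assume that $\theta\in I_{p_i}$ for some $i$. Consider the case $n\theta<k-C_0\sigma$, the other being symmetric, and put $k'=k-\lceil\sigma\rceil$. Lemmas \ref{prior} and \ref{facts}(ii) give $Q(k')>0$. By (B) for $y^*$ and Lemma \ref{shape}, some $j$ with $|k'-np_j|=O(\sigma)$ is best at $k'$. Since $np_i\le n\theta+\ep n$, a large $C_0$ ensures that $p_i<p_j$.

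Disjointness gives $N(p_j-p_i)\ge2\ep N\min a$. By Lemma \ref{scale}, the factor in Lemma \ref{mlr} is therefore at least $1+\kappa$ for a constant $\kappa>0$. Consequently,
\[
Q(k)Q(k')\ge\pi_jf_{p_j}(k)\,\pi_if_{p_i}(k')\ge(1+\kappa)\,Q(k')\,Q(k,\theta),
\]
which proves \eqref{far}.

Fix $R>0$, and take a support point within $O(\ep)$ of $p$. Lemma \ref{prior} and the local limit theorem give
\[
Q(k)\ge e^{-(A(q)+o(1))/\ep}f_p(k)\qquad\text{for }|k-np|\le R\sigma .
\]
Combining this with \eqref{regret} and \eqref{far}, we obtain
\[
\P_p\{|K_n-np|\le R\sigma,\ |K_n-n\tp|>C_0\sigma\}\le e^{(A(q)-c+o(1))/\ep}\to0 .
\]
As $R$ is arbitrary, Chebyshev's inequality yields
\begin{equation}\label{predict}
\P_p\{|K_n-n\tp|>C_0\sigma\}\to0 .
\end{equation}

Now fix $\tau\in(0,1)$. The proportion of marks among the undrawn units, $Z_t=(M-K_t)/(N-t)$, is a martingale. Its variance at $t=\lfloor\tau n\rfloor$ is at most $1/((1-\tau)(N-1))$. By Doob's inequality, $\max_{t\le\tau n}|Z_t-q|\to0$ in probability.

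Condition on everything observed up to the stopping time, including $\tp$. Then $K_n-K_\bn$ is hypergeometric. On $\{\bn\le\tau n\}$, apart from an event of probability $o(1)$, its variance is
\[
\frac{(n-\bn)(N-n)}{N-\bn-1}\,Z_\bn(1-Z_\bn)\ge\kappa_1^2\sigma^2,\qquad \kappa_1^2=\tfrac12(1-\tau)q(1-q).
\]
By Lemma \ref{facts}(ii), the conditional probability that $|K_n-n\tp|>C_0\sigma$ is then at least $2\Phi(-C_0/\kappa_1)-o(1)$. In view of \eqref{predict}, $\P_p\{\bn\le\tau n\}\to0$. This holds for every $\tau<1$, so $\E_p\bn/n\to1$.
\end{proof}

\section{Proof of Theorem \ref{T3} and Its Corollaries}

Put $\eta=e^{-c/\ep}$. For $t>0$, the set $J(t)=\{p:A(p)\le t\}$ is a compact subinterval of $(0,1)$ around $p_0$. Fix constants
\[
c<t_0<t_1<t_2<t_3<t_4<c+\gamma,\qquad t_0/t_1<\rho<1,\qquad0<d<t_0-c .
\]

\begin{lemma}\label{splice}
There is a threshold rule $y^\circ$ with error at most $\delta_n+o(\eta)$ such that $y^\circ(\theta)=n\theta$ outside $J(t_2)$, and $y^\circ(\theta)=n\theta+O(\sigma)$ everywhere.
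\end{lemma}

\begin{proof}
We perturb $y^*$ by an amount that is exponentially small near $p_0$ and grows outwards slightly more slowly than $e^{A/\ep}$. Set $A=\infty$ outside $(0,1)$. For a small constant $\kappa>0$, define
\[
h(n\theta)=\operatorname{sgn}(\theta-p_0)\,\kappa\sigma\min\Big\{1,\ e^{-t_0/\ep}\big(e^{\rho A(\theta)/\ep}-1\big)\Big\}.
\]
The minimum equals one outside $J(t_1)$, and $A'$ is bounded on $J(t_1)$. So $h$ is Lipschitz with constant $O(\kappa\sigma/(\ep n))=O(\kappa)$. For small $\kappa$, the map $s\mapsto s-h(s)$ is increasing, and $y'=y^*-h(y^*)$ is a threshold rule.

For $p\in J(t_2)$, put $s_-=y^*(\ell_p)$ and $s_+=y^*(r_p)$. By Lemma \ref{shape},
\[
s_\pm=np+\sigma\omega\,(\beta\pm x+o(1)),\qquad s_+-s_-=(2a+o(1))\,\ep n,
\]
with all functions evaluated at $p$.

Suppose first that $p\in J(d)$. Then $|h(s_\pm)|=O(\sigma e^{(d-t_0)/\ep})$, and the density of $Y$ is $O(1/\sigma)$. Hence $e_{y'}(p)\le\delta_n+o(\eta)$.

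Suppose next that $p\in J(t_2)\setminus J(d)$ and $p>p_0$. Then
\[
e_{y'}(p)-e_{y^*}(p)=\P_p\{s_+-h(s_+)<Y\le s_+\}-\P_p\{s_--h(s_-)<Y\le s_-\}.
\]
Since $A'=xb/a$ here, $h(s_+)/h(s_-)\le\exp(2\rho xb+o(1))$. Both intervals have length at most $\kappa\sigma$. By the local limit theorem, the ratio of the first probability to the second is at most
\[
\frac{\varphi(b+x)}{\varphi(b-x)}\,e^{2\rho xb+O(\kappa)+o(1)}
=\exp\big(-2(1-\rho)xb+O(\kappa)+o(1)\big).
\]
The product $xb$ is bounded away from zero on $J(t_2)\setminus J(d)$. We can thus fix $\kappa$ so small that the ratio is below one for all these $p$. Then $e_{y'}(p)\le\delta_n$. The case $p<p_0$ is the mirror image.

Let $q_1$ and $q_2$ be the right endpoints of $J(t_1)$ and $J(t_2)$. Since $\rho t_1>t_0$, the perturbation has its full size $\kappa\sigma$ near $q_1$. There $v_{y'}\le b-\kappa+o(1)$. Take $w$ from Lemma \ref{outer} with $u(q_1)>b(q_1)-\kappa$. Then $w\ge y'$ on $[q_1,q_1+2\ep]$.

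Replace $y'$ with $w$ on $[q_1,\infty)$. The result is nondecreasing. If $\ell_p<q_1\le r_p$, the replacement only enlarges the success event. If $\ell_p\ge q_1$, Lemma \ref{outer} applies. The mirror replacement on the left completes the construction of $y^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We begin by removing the randomization from $y^\circ$. If $K_n=k$ and the observed arrangement has lexicographic rank $i$ among the $\binom nk$ possibilities, set
\[
U=-\frac12+\Big(i-\frac12\Big)\Big/\binom nk .
\]
This changes $F_p(s)$ by at most $1/\binom nk$, where $k$ is a count nearest to $s$. For $p\in J(t_3)$, both thresholds are $np+O(\sigma)$. Since $\binom nk\ge2^{\min\{k,n-k\}}$ and $\ep n\to\infty$, the change is $o(\eta)$. The failure probability on $J(t_3)$ thus remains at most $\delta_n+o(\eta)$.

\medskip\noindent\emph{The scheme.}
Let $B$ and $D>2B/z^2$ be constants chosen below. Take $m=\lceil B/\ep\rceil$ draws and put
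\[
\widehat p=K_m/m,\qquad \widehat V=(1+\gamma/2)V(\widehat p)+D\ep .
\]
If $\widehat p\in J(t_4)$, continue to $\bn=n$ and use $y^\circ$. Otherwise continue to
\[
\bn=\min\{n,\lceil\psi(z^2\widehat V)\rceil\}
\]
and report $K_\bn/\bn$. Since $\ep n\to\infty$, both cases have $\ep\bn\ge2z^2D/3$, and hence $\bn>m$.

Hoeffding's inequality for sampling without replacement \cite{Hoeffding} states that $\P_p\{|\widehat p-p|\ge s\}\le2e^{-2ms^2}$. Fix $B$ so large that
\begin{equation}\label{pilot}
\begin{aligned}
\P_p\{\widehat p\notin J(t_4)\}&=o(\eta)&&\text{uniformly for }p\in J(t_3),\\
\P_p\{\widehat p\in J(t_4)\}&=o(\eta)&&\text{uniformly for }A(p)\ge c+\gamma .
\end{aligned}
\end{equation}
The first bound shows that the scheme fails with probability at most $\delta_n+o(\eta)$ on $J(t_3)$.

\medskip\noindent\emph{Failure probability outside $J(t_3)$.}
Write $V=V(p)$ and $a=a(p)$. In either case of the scheme, failure implies
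\begin{equation}\label{fail}
|K_\bn-\bn p|\ge\ep a\bn-\tfrac12 .
\end{equation}
For $j<N$, put $V_j=\ep^2j(N-1)/(z^2(N-j))$. Then $V_n\to V(p_0)$, and $V_j\ge(1-1/N)\widehat V$ whenever $j\ge\psi(z^2\widehat V)$. Fix $\gamma_1\in(0,\gamma/4)$ with
\[
(1+\gamma_1)\sup_{p\notin J(t_3)}V(p)<V(p_0).
\]
Then fix $R$ so that $2\Phi(-z\sqrt{1+\gamma_1})+R^{-2}<\delta$.

Since $p(1-p)\le V$, the event $G=\{|K_m-mp|\le R\sqrt{mV}\}$ has probability at least $1-R^{-2}$. The function $V(\cdot)$ is Lipschitz, say with constant $L$. On $G$ we therefore have $|V(\widehat p)-V|\le LR\sqrt{\ep V/B}$. For large $D$, the inequality of arithmetic and geometric means gives $\widehat V\ge(1+\gamma/4)V+D\ep/2$. Hence
\begin{equation}\label{enough}
V_\bn\ge\max\{(1+\gamma_1)V,\ D\ep/3\}\qquad\text{on }G .
\end{equation}

Condition on a first stage in $G$. Then $\bn$ is fixed and $K_\bn-K_m$ is hypergeometric. Note that $m/N\to0$. By \eqref{enough}, the conditional mean of $K_\bn$ differs from $\bn p$ by
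\[
|K_m-mp|\,\frac{N-\bn}{N-m}\le(1+o(1))\,\ep\bn\,\frac{R\sqrt{B\ep V}}{z^2V_\bn}
\le(1+o(1))\,\ep\bn\,\frac{R\sqrt{3B/D}}{z^2}.
\]
The remaining proportion $Z_m=(M-K_m)/(N-m)$ satisfies $Z_m(1-Z_m)\le p(1-p)N^2/(N-m)^2$. Also $(\bn-m)/(N-m-1)\le\bn/(N-1)$. The conditional variance is therefore at most
\[
(1+o(1))\,\frac{\bn(N-\bn)}{N-1}\,a^2V=(1+o(1))\,\frac{(\ep a\bn)^2V}{z^2V_\bn}\le(1+o(1))\,\frac{(\ep a\bn)^2}{z^2(1+\gamma_1)} .
\]
Recall that $\ep\bn\ge2z^2D/3$ and $\min a>0$. Apply Lemma \ref{facts}(iii) with $t=\ep a\bn\,(1-O(D^{-1/2}))$, and add the probability of the complement of $G$. The event \eqref{fail} has probability at most
\[
2\Phi\big(-z\sqrt{1+\gamma_1}\big)+R^{-2}+O(D^{-1/2})+o(1),
\]
uniformly for $p\notin J(t_3)$. For a large fixed $D$ this is below $\delta_n$. The error of the scheme is thus less than $\delta_n+\eta$.

\medskip\noindent\emph{Expected sample size.}
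We have
\[
\E_p\widehat V\le(1+\gamma/2)\big(V+L\sqrt{\ep V/B}\big)+D\ep\le(1+\gamma)V+C_1\ep
\]
for a constant $C_1$. Let $A(p)\ge c+\gamma$. By \eqref{pilot}, the concavity of $\psi$, and the bound $\psi(t)\le t/\ep^2$,
\[
\E_p\bn\le n\,o(\eta)+1+\psi\big(z^2\E_p\widehat V\big)\le n\,o(\eta)+1+(1+\gamma)\nu(p)+z^2C_1/\ep .
\]
Since $n=O(\ep^{-2})$, this proves \eqref{size}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $\eta$ now denote the excess error in the corollary. For $c>A(q)$, Theorem \ref{T2} excludes any subsequence on which $\eta\le e^{-c/\ep}$.

The condition on $\tau$ forces $q\ne p_0$, so $A(q)>0$. For $0<c<A(q)$, choose $\gamma>0$ with $c+\gamma<A(q)$ and $(1+\gamma)\limsup\nu(p)/n<\tau$. Since $1/\ep=o(n)$, Theorem \ref{T3} gives $\eta<e^{-c/\ep}$ from some point on.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
For each $i$, take the union of the intervals $[\delta_n,\delta_n+e^{-\sqrt i}]$ over $n\le\min\{i^3,N_i\}$. These sets have summable measures, so almost every $\delta$ belongs to only finitely many of them. Fix such a $\delta$, and put $n=n^*(\delta)$.

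By the first part of Lemma \ref{scale}, $n_{\lambda'}<n\le n_{\lambda''}$ whenever $\lambda'<z\sqrt{V(p_0)}<\lambda''$. Hence $\delta_n\to\delta$ and $n=O(i^2)$. It follows that $\delta>\delta_n+e^{-c/\ep}$ for every fixed $c>0$ and all large $i$.

Apply Theorem \ref{T3} with $c$ and $\gamma'\le\gamma$ so small that $V(p_0)\le(1+\gamma/2)V(p)$ on $J(c+\gamma')$. This gives error less than $\delta$, and gives \eqref{size} outside that interval. Inside it, concavity of $\psi$ yields
\[
\bn\le n=(1+o(1))\,\nu(p_0)\le(1+\gamma)\,\nu(p). \qedhere
\]
\end{proof}

\end{document}
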